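# When Monotone Bayesian Learning Is One-Dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior over distributions is *increasing* if raising past observations always raises the forecast of the next observation by first-order stochastic dominance. The standard way to secure this property is to assume a one-parameter family with monotone likelihood ratios. For positive continuous densities on a finite set or a compact interval, we prove that this is the only way if the prior is discrete, or if the densities are smooth and the prior meets a closure or tail condition. For these priors, first-order monotonicity of forecasts implies affiliation. Dirichlet priors show that some restriction is needed. If forecasts must rise in the hazard rate order, the conclusion holds for every prior on these densities.

## 1 Introduction

Models of search, experimentation and bidding often require that a high observation be good news about future observations. Bikhchandani, Segal and Sharma (1990), henceforth BSS, call a prior over distributions *increasing* if this holds, in the sense of first-order stochastic dominance, after every history. They use the property to turn dominance between priors into a ranking of search problems. To guarantee it they assume that the possible distributions are of *type 1*, that is, completely ordered by likelihood ratio.

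The two assumptions look very different. The first concerns only forecasts, and uses a weak stochastic order. The second says that all uncertainty concerns one real parameter, and uses a strong order. We ask whether a decision-maker can have the first property without the second.

An example shows why the answer is not obvious. A searcher faces three possible prices: low, middle and high. She considers the distributions $X=(0.2,0.4,0.4)$ and $Y=(0.6,0.1,0.3)$ equally likely. Although $X$ dominates $Y$, the ratio $X/Y$ is not monotone. After a middle price she expects a low price with probability $0.28$, and after a high price with probability about $0.37$. So her prior is not increasing. Suppose instead that her prior is uniform over all distributions on the three prices. Its support still contains $X$ and $Y$. But her forecasts now follow Laplace's rule of succession, and her prior is increasing. The trouble caused by two distributions can therefore be cured by adding others.

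We identify distributions that must be added, and show that discrete and smooth priors cannot supply them. Theorem 1 states that an increasing prior is of type 1 if it is discrete, or if its densities are smooth and it meets either a closure condition or a tail condition. This covers the finite model of BSS, all priors on finite-dimensional smooth exponential families, and nonparametric priors such as logistic Gaussian processes with twice continuously differentiable paths. Theorem 3 removes these restrictions when forecasts are required to rise in the hazard rate order. Throughout, outcomes lie in a finite set or a compact interval, and densities are positive and continuous.

The closest classical result is that of Milgrom (1981). He shows that monotone likelihood ratios are necessary if a higher signal is to be better news about a given ordered parameter under *every* prior. His argument uses two-point priors. Here one prior is fixed, no order on the states is given, and the existence of a scalar parameter is part of the conclusion.

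In the literature on positive dependence, our hypothesis says that the observations are *conditionally increasing*. For a fixed number of variables this is weaker than affiliation (Karlin and Rinott (1980), Milgrom and Weber (1982), Müller and Scarsini (2001)). De Castro (2009) argues that affiliation is much more restrictive than the intuition usually offered for it. For the infinite exchangeable sequences covered by Theorem 1, the two properties coincide. Junker and Ellis (1997) also derive a scalar latent variable from positive dependence. Their hypothesis is different, since it involves conditioning on arbitrary functions of the observations.

Section 2 states the main theorem. Section 3 presents the inequality behind it, which holds for every increasing prior. Section 4 treats the hazard rate order, and Section 5 gives applications. Appendix I contains the proofs and Appendix II the examples.

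## 2 Increasing Beliefs

The set of outcomes $\Omega$ is either a finite set of real numbers with counting measure, or $[0,1]$ with Lebesgue measure. A *simple lottery* is a strictly positive continuous probability density on $\Omega$. The set $L_s$ of simple lotteries carries the metric $d(X,Y)=\sup|\log X-\log Y|$. A *prior* $F$ is a Borel probability measure on $L_s$, and its support is taken in this metric. Weak convergence of lotteries means convergence in distribution.

Write $X\ge_{st}Y$ for first-order stochastic dominance, and $X\ge_{lr}Y$ if $X/Y$ is nondecreasing. Call $X$ and $Y$ *comparable* if $X\ge_{lr}Y$ or $Y\ge_{lr}X$.

A lottery $X$ is drawn from $F$, and observations are then drawn independently from $X$. For a sample $y=(y_1,\dots,y_n)$ put

$$X^n(y)=\prod_{i=1}^nX(y_i),\qquad m(y)=\int X^n(y)\,F(dX),\qquad Q(t\mid y)=\frac{m(y,t)}{m(y)}.$$

Thus $Q(\cdot\mid y)$ is the forecast of the next observation. Samples with $m(y)=\infty$ form a null set and are disregarded. Samples of equal length are ordered coordinatewise.

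**Definition 1:** $F$ is *increasing* if $y\ge z$ implies $Q(\cdot\mid y)\ge_{st}Q(\cdot\mid z)$.

**Definition 2:** $F$ is of *type 1* if any two lotteries in its support are comparable.

Distinct comparable lotteries have distinct means. The support of a type 1 prior is therefore a family with monotone likelihood ratios, indexed by its mean.

Let $\|u\|_r=\max_{0\le j\le r}\sup|u^{(j)}|$ for $u\in C^r[0,1]$, and let $\|u\|_r=\infty$ for other $u$.

**Theorem 1:** *Suppose that one of the following conditions holds.*

- *(a) $F$ is concentrated on finitely or countably many lotteries.*
- *(b) $\Omega=[0,1]$, and every member of $L_s$ that is a weak limit of lotteries in the support of $F$ is continuously differentiable.*
- *(c) $\Omega=[0,1]$, and for some integer $r\ge2$ and some $p>3/(2r(r-1))$,*

$$\int\exp\big(\|\log X\|_r^{\,p}\big)\,F(dX)<\infty. \tag{2.1}$$

*Then the following statements are equivalent:*

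- *(i) $F$ is increasing;*
- *(ii) $y\ge z$ implies $Q(\cdot\mid y)\ge_{lr}Q(\cdot\mid z)$;*
- *(iii) $F$ is of type 1.*

Statement (ii) says that $m$ is totally positive of order two in each pair of arguments. For positive densities this is affiliation. The new implication is that (i) implies (iii).

Condition (a) allows the atoms to be dense. Condition (b) restricts only the support of $F$. It holds, for instance, for any compact family of continuously differentiable densities. Condition (c) allows the support to be all of $L_s$; one admissible choice is $r=2$, $p=1$. Examples A.2 and A.3 illustrate (b) and (c).

Example A.1 shows that the theorem fails for unrestricted priors on a finite $\Omega$. We do not know whether almost sure smoothness on $[0,1]$, with no closure or tail condition, is enough.

## 3 Incomparable Simple Lotteries

Fix $X,Y\in L_s$, with distribution functions $A$ and $B$. Define $\Gamma:[0,1]\to[0,1]$ by $\Gamma(0)=0$ and $\Gamma(A(t))=B(t)$, interpolating linearly if $\Omega$ is finite. Let $\hat\Gamma$ be the least concave majorant of $\Gamma$. Let $\rho(t)$ be the left derivative of $\hat\Gamma$ at $A(t)$, or the right derivative if $A(t)=0$. The function $\rho$ is the nonincreasing isotonic regression of $Y/X$ with weight $X$.

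**Definition 3:** The *exchange* of the ordered pair $(X,Y)$ is

$$(X^*,Y^*)=(Y/\rho,\ \rho X). \tag{3.1}$$

On each interval where $\rho$ is constant, the two lotteries keep their total probabilities and trade their conditional distributions. For the pair in the Introduction, $\rho=(3,\frac12,\frac12)$, $X^*=(0.2,0.2,0.6)$ and $Y^*=(0.6,0.2,0.2)$. This construction comes from estimation under stochastic order constraints (see Robertson, Wright and Dykstra (1988)), where the first three parts of the next lemma are standard. Write $K(P\|Z)=\int P\log(P/Z)$.

**Lemma 1:** *The function $\rho$ is positive, continuous and nonincreasing. Moreover:*

- *(i) $X^*,Y^*\in L_s$ and $X^*Y^*=XY$;*
- *(ii) $Y\ge_{st}Y^*$;*
- *(iii) $\int\varphi(\rho)\,Y^*=\int\varphi(\rho)\,Y$ for every continuous $\varphi$ on $(0,\infty)$;*
- *(iv) if $X$ and $Y$ are incomparable and $Y\ge_{st}X$ fails, then $Y^*$ is incomparable with $Y$, $X^*$ is incomparable with $X$, and $K(Y\|Y^*)<K(Y\|X)$.*

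We measure how well a prior learns a lottery $P\in L_s$ by

$$R_n(P;F)=\int_{\Omega^n}P^n\log\frac{P^n}{m}.$$

This is the expected excess logarithmic loss of the first $n$ forecasts when the data come from $P$ (see Barron (1998)). It is nonnegative and finite. For $0<\gamma\le1$ let

$$\mathcal S_\gamma=\{P\in L_s:\ R_n(P;F)=o(n^\gamma)\}.$$

For a positive continuous function $w$, put $Z_w=wZ/\int wZ$. Let $F^w$ be the image of $F$ under $Z\mapsto Z_w$.

The next theorem says that an increasing prior which learns two lotteries quickly must also learn their exchange quickly.

**Theorem 2:** *Let $F$ be any increasing prior. For all $X,Y\in L_s$ and all $n$,*

$$R_n(Y^*;F)+R_n(X^*_\rho;F^\rho)\ \le\ R_n(Y;F)+R_n(X_\rho;F^\rho). \tag{3.2}$$

*If $X,Y\in\mathcal S_\gamma$, then $X^*,Y^*\in\mathcal S_\gamma$.*

To use this we need to know which lotteries are learned quickly. A function on $[0,1]$ has a *kink* if, at some interior point, its two one-sided derivatives exist, are finite and differ.

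**Lemma 2:** *Let $F$ be any prior.*

- *(i) The support of $F$ is contained in $\mathcal S_1$. Every member of $\mathcal S_1$ is a weak limit of lotteries in the support.*
- *(ii) $R_n(P;F)\to-\log F(\{P\})$ for every $P\in L_s$.*
- *(iii) Under condition (c), there is a $\gamma$ such that $\mathcal S_\gamma$ contains $F$-almost every lottery and contains no lottery with a kink.*

One exchange of smooth lotteries need not create a kink. Repeated exchanges of incomparable ones always do.

**Lemma 3:** *Let $X_0,Y_0$ be incomparable, continuously differentiable lotteries on $[0,1]$. Let $(X_{k+1},Y_{k+1})$ be the exchange of $(X_k,Y_k)$. Then some $Y_k$ has a kink.*

These results explain Theorem 1. An increasing prior that entertains two incomparable smooth lotteries must learn a kinked lottery just as quickly, which conditions (b) and (c) prevent. In the discrete case, (3.2) forces too much mass onto new atoms.

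## 4 Hazard Rate Dominance

Write $X\ge_{hr}Y$ if the ratio of the probabilities that $X$ and $Y$ give to $[t,\infty)$ is nondecreasing over those $t\in\Omega$ where it is defined. The reversed hazard rate order is defined in the same way with $(-\infty,t]$. In auction theory it is also called conditional stochastic dominance. Both orders lie between $\ge_{st}$ and $\ge_{lr}$.

The hazard rate order governs posted prices. A seller who chooses between two prices compares the ratio of the probabilities of sale with the ratio of her margins. If higher past valuations are never to move her to the lower price, whatever the margins, her forecasts must rise in this order.

**Theorem 3:** *Let $F$ be any prior on $L_s$. Then $Q(\cdot\mid y)\ge_{hr}Q(\cdot\mid z)$ for all $y\ge z$ if and only if $F$ is of type 1. The same holds for the reversed hazard rate order.*

## 5 Applications

**Dominance and search.** BSS write $F\succeq_1G$ if the forecast under $F$ first-order dominates the forecast under $G$ after every common sample. Their Theorem 2 includes the following statement. If $X_1\le_{lr}\dots\le_{lr}X_N$ are distinct lotteries on a finite $\Omega$, and $F$ and $G$ give them probabilities $\alpha_i\ge0$ and $\beta_i>0$, then $F\succeq_1G$ if and only if $\alpha_i/\beta_i$ is nondecreasing. By Theorem 1, the assumption on the lotteries is automatic when $G$ is increasing.

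**Corollary 1:** *Let $\Omega$ be finite, and let $G$ be an increasing prior with probabilities $\beta_i>0$ on distinct lotteries $X_1,\dots,X_N$. Label the lotteries in order of their means. For any prior $F=(\alpha_1,\dots,\alpha_N)$ on them, $F\succeq_1G$ if and only if $\alpha_i/\beta_i$ is nondecreasing.*

More generally, a result on search or bandits that is proved for increasing priors with finite support applies to exactly the type 1 priors with finite support.

**Auctions.** Interpret the observations as the signals of symmetric bidders in a market that may be arbitrarily large. Work on information aggregation, such as Pesendorfer and Swinkels (1997), assumes a scalar state and monotone likelihood ratios. With multidimensional states, aggregation requires a further condition (Siga and Mihm (2021)). Under the conditions of Theorem 1, the scalar state follows from monotonicity of forecasts. One order statistic then reveals the whole distribution of signals.

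**Corollary 2:** *Let $\Omega=[0,1]$, and let $F$ be increasing and satisfy (a), (b) or (c). Let $\hat X$ be the conditional expectation of $X$ given only the $j$th smallest of $n$ observations. Then*

$$E\|\hat X-X\|_{TV}\le\frac{3}{\sqrt{\min(j,\ n+1-j)}}.$$

In a symmetric, strictly increasing equilibrium of a uniform-price auction, the price is a strictly increasing function of one order statistic. It therefore reveals $X$ as the numbers of winners and losers grow.

## Appendix I: Proofs

**Proof of Lemma 1:** Let $\Omega=[0,1]$, $g=Y/X$ and $C=\{t:\hat\Gamma(A(t))=\Gamma(A(t))\}$. The set $C$ is closed and contains $0$ and $1$. Call the components of its complement *gaps*.

On a gap, $\hat\Gamma$ is a chord of $\Gamma$. Hence $\rho$ is constant there and equals the $X$-weighted average of $g$ over the gap. At a point of $C\cap(0,1)$, the concave function $\hat\Gamma$ touches the differentiable function $\Gamma$ from above. So it is differentiable there, and $\rho=g$. A differentiable concave function has a continuous derivative. Thus $\rho$ is continuous and nonincreasing, with values in $[\min g,\max g]$.

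The densities $\rho X$ and $Y$ agree on $C\cap(0,1)$ and give equal mass to each gap. This proves (iii). For finite $\Omega$, the same argument applies to the blocks of outcomes between successive vertices of $\hat\Gamma$. Taking $\varphi(u)=1$ and $\varphi(u)=1/u$ gives (i). The distribution function of $Y^*$ is $\hat\Gamma\circ A\ge B$, which gives (ii).

Under the hypotheses of (iv), $\rho$ is not constant: otherwise $Y^*=X$, and (ii) would give $Y\ge_{st}X$. Also $Y^*\ne Y$, since $Y/X$ is not monotone. By (iii), $\rho$ and $Y/Y^*$ have covariance zero under $Y^*$. Two nonconstant monotone continuous functions have nonzero covariance under a positive density. So $Y/Y^*=X^*/X$ is not monotone. Finally,

$$K(Y\|X)-K(Y\|Y^*)=\int Y\log\rho=\int Y^*\log\rho=K(Y^*\|X)>0.\qquad\blacksquare$$

Theorem 2 requires two lemmas. The first is a standard coupling argument, as in Kamae, Krengel and O'Brien (1977).

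**Lemma A.1:** *Let $F$ be increasing, let $\rho$ be bounded and nonincreasing, and let $Z$ denote the unknown lottery. If $y\ge z$, the posterior law of $\int\rho Z$ given $y$ is stochastically smaller than its posterior law given $z$.*

**Proof of Lemma A.1:** Extend both samples one observation at a time. At each step, apply the quantile functions of the two current forecasts to a common, independent uniform variable. Because $F$ is increasing, the extended samples remain ordered. Each continuation has the law of independent draws from a lottery chosen according to the corresponding posterior. By the law of large numbers, the averages of $\rho$ along the two continuations converge almost surely. The limits have the two laws in question, and they are ordered. ∎

**Lemma A.2:** *For every positive continuous $w$ there is an integer $k$ such that, for all $F$, $P$ and $n$,*

$$R_n(P_w;F^w)\le2R_{kn}(P;F)+2\log2.$$

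**Proof of Lemma A.2:** Scale $w$ so that $\max w=1$. Given $kn$ observations, keep each $y_i$ independently with probability $w(y_i)$. Report the first $n$ that are kept, or report failure if fewer are kept. If $k\ge8/\min w$, Chebyshev's inequality shows that the probability of success $s(Z)$ is at least $\frac12$ under every lottery $Z$.

Given success, the report has density $Z_w^n$. Under the prior, successful reports therefore have density $\int s(Z)Z_w^n\,F(dZ)\le\int Z_w^n\,F(dZ)$. Put $s=s(P)$. Randomization cannot increase relative entropy, so

$$R_{kn}(P;F)\ge sR_n(P_w;F^w)+s\log s+(1-s)\log(1-s)\ge\tfrac12R_n(P_w;F^w)-\log2.\qquad\blacksquare$$

**Proof of Theorem 2:** The density of $n$ observations under $F^\rho$ is

$$m(y)\,\psi(y)\prod_{i=1}^n\rho(y_i),\qquad\text{where}\quad\psi(y)=E\Big[\Big(\int\rho Z\Big)^{-n}\ \Big|\ y\Big]$$

and the expectation is under the posterior from $F$. Hence, for every $P\in L_s$,

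$$R_n(P;F)-R_n(P;F^\rho)=n\int P\log\rho+\int P^n\log\psi. \tag{A.1}$$

The function $\log\psi$ is bounded, and by Lemma A.1 it is nondecreasing. Compare (A.1) at $P=Y^*$ and at $P=Y$. The first terms on the right are equal, by Lemma 1(iii). The second is at least as large at $Y$, by Lemma 1(ii). Thus

$$R_n(Y^*;F)+R_n(Y;F^\rho)\le R_n(Y;F)+R_n(Y^*;F^\rho).$$

Since $X^*_\rho=Y$ and $X_\rho=Y^*$, this is (3.2).

If $X,Y\in\mathcal S_\gamma$, the right side of (3.2) is $o(n^\gamma)$ by Lemma A.2. So is each nonnegative term on the left. This gives $Y^*\in\mathcal S_\gamma$. Applying Lemma A.2 to the prior $F^\rho$, with $w=1/\rho$, gives $X^*\in\mathcal S_\gamma$. ∎

**Proof of Lemma 2:** We use the prior mass and testing method of Schwartz (1965) and Barron (1998). Write $R_n(P)$ for $R_n(P;F)$.

Suppose $d(P,Z)\le\varepsilon\le1$ and put $u=\log(Z/P)$. Then $K(P\|Z)=\int P(e^u-1-u)\le\varepsilon^2$. Restrict the mixture $m$ to such $Z$ and apply Jensen's inequality. This gives

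$$R_n(P)\le n\varepsilon^2-\log F\{Z:d(P,Z)\le\varepsilon\},\qquad0\le\varepsilon\le1. \tag{A.2}$$

In the other direction, let $H$ be the binary entropy function. For any event $E\subset\Omega^n$,

$$R_n(P)\ge P^n(E)\log\frac1{m(E)}-H(P^n(E)). \tag{A.3}$$

*Parts (i) and (ii).* By (A.2), the support lies in $\mathcal S_1$, and $R_n(P)\le-\log F(\{P\})$.

Take continuous functions $\varphi_1,\dots,\varphi_k$ and $\delta>0$. Let $N$ be the set of $Z$ with $|\int\varphi_j(Z-P)|\le2\delta$ for all $j$. Let $E_n$ be the event that every sample mean of $\varphi_j$ is within $\delta$ of $\int\varphi_jP$. By Hoeffding's inequality, $P^n(E_n)\to1$ and $m(E_n)\le F(N)+2e^{-c_1n}$ for some $c_1>0$.

If $P$ is not a weak limit of lotteries in the support, $N$ can be chosen with $F(N)=0$. Then (A.3) gives $P\notin\mathcal S_1$. In general, (A.3) gives $\liminf R_n(P)\ge-\log F(N)$. Letting $N$ decrease to $\{P\}$ proves (ii).

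*Part (iii), typical lotteries.* Put $\alpha=1/(2r+1)$ and $\varepsilon_n=n^{-r\alpha}$, so that $n\varepsilon_n^2=\varepsilon_n^{-1/r}=n^\alpha$. A bounded subset of $C^r[0,1]$ can be covered by $\exp(O(\varepsilon^{-1/r}))$ sets of uniform diameter $\varepsilon$ (Kolmogorov and Tikhomirov (1961)). So, for each integer $b$, the set $\{P:\|\log P\|_r\le b\}$ is covered by at most $\exp(c_bn^\alpha)$ sets of $d$-diameter $\varepsilon_n$. The members $P$ of this set for which

$$F\{Z:d(P,Z)\le\varepsilon_n\}<n^{-2}\exp(-c_bn^\alpha)$$

therefore have total mass at most $n^{-2}$. By the Borel–Cantelli lemma and (A.2),

$$R_n(P)=O(n^\alpha)\quad\text{for }F\text{-almost every }P. \tag{A.4}$$

*Part (iii), kinked lotteries.* Let $P$ have a kink at $t_0$. As $h\downarrow0$,

$$\lambda_h(u)=h^{-1}\log\frac{P(t_0+hu)}{P(t_0)}$$

converges uniformly on $[-1,1]$ to a piecewise linear function $\lambda$ with a kink. Since $\lambda$ is not a polynomial, one of its divided differences of order $r$ is nonzero. By continuity, there are $\eta>0$ and disjoint closed intervals $I_0,\dots,I_r\subset[-1,1]$, of common length $\ell>0$, such that

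$$|\lambda[u_0,\dots,u_r]|\ge3\eta\quad\text{whenever }u_j\in I_j\text{ for all }j. \tag{A.5}$$

These divided differences are linear combinations of function values with uniformly bounded coefficients.

We claim that there is a $\delta>0$ such that, for all small $h$,

$$\|\log Z\|_r\le\eta h^{1-r}\quad\Longrightarrow\quad\max_j\Big|\int_{t_0+hI_j}(Z-P)\Big|\ge\delta h^2. \tag{A.6}$$

For such a $Z$, put $\zeta(u)=h^{-1}\log[Z(t_0+hu)/P(t_0)]$. Then $|\zeta^{(r)}|\le\eta$, so $|\zeta[u_0,\dots,u_r]|\le\eta$. If the conclusion of (A.6) fails, the mean value theorem gives points $u_j\in I_j$ with $|Z-P|(t_0+hu_j)<\delta h/\ell$. For small $h$ this implies

$$|\zeta(u_j)-\lambda_h(u_j)|\le\frac{2\delta}{\ell\min P}.$$

For a sufficiently small fixed $\delta$ and all small $h$, this contradicts (A.5). The claim follows.

Put $q=p(r-1)$, $\beta=q/(q+3)$ and $h=n^{-1/(q+3)}$, so that $nh^3=h^{-q}=n^\beta$. Let $E_n$ be the event that the sample frequency of every interval $t_0+hI_j$ is within $\delta h^2/2$ of its probability under $P$. These probabilities are of order $h$. Bernstein's inequality gives $P^n(E_n)\to1$.

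The same inequality gives $Z^n(E_n)\le e^{-c_2nh^3}$, with $c_2>0$, uniformly over the $Z$ in (A.6). Here monotonicity of binomial tails reduces the bound to the case of a discrepancy of exactly $\delta h^2$. By (2.1) and Markov's inequality, all other $Z$ have total mass $O(\exp(-\eta^ph^{-q}))$. Hence $m(E_n)=O(\exp(-c_3n^\beta))$ for some $c_3>0$, and (A.3) yields

$$\liminf_n n^{-\beta}R_n(P)>0. \tag{A.7}$$

The condition $p>3/(2r(r-1))$ is equivalent to $\alpha<\beta$. By (A.4) and (A.7), any $\gamma\in(\alpha,\beta)$ has the required properties. ∎

**Proof of Lemma 3:** We first study one exchange of continuously differentiable lotteries $X,Y$. Let $g=Y/X$, and let $C$ be as in the proof of Lemma 1.

Let $D$ be the set of points of $(0,1)$ that have no neighborhood on which $\rho$ is constant. It is closed in $(0,1)$ and contained in $C$, so $\rho=g$ on $D$. Since $\rho$ is continuous, $D$ has no isolated points. Therefore $g'\le0$ on $D$.

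The increment of $\rho$ over an interval $[s,t]\subset(0,1)$ is zero if the interval misses $D$. Otherwise it equals the increment of $g$ between the first and last points of $D\cap[s,t]$. Thus $\rho$ is Lipschitz, and

$$(\log\rho)'=\mathbf 1_D\,(\log g)'\quad\text{almost everywhere}. \tag{A.8}$$

Let $V$ be a component of $\{t\in(0,1):g'(t)<0\}$, and let $s<t$ belong to $D\cap V$. Then $\Gamma$ is concave between $A(s)$ and $A(t)$, so $[s,t]$ contains no gap. Hence $\rho=g$ is strictly decreasing on $[s,t]$, and $[s,t]\subset D$.

It follows that $D\cap V$ is empty, or is all of $V$, or is a nondegenerate interval with an endpoint inside $V$. Near such an endpoint, $\rho$ is constant on one side and equals $g$ on the other. In that case $Y^*=\rho X$ has a kink.

Suppose $Y^*$ has no kink. Then $\mathbf 1_D$ is constant on each component of $\{t\in(0,1):g'(t)\ne0\}$. The right side of (A.8) therefore extends to a continuous function on $[0,1]$. So $\rho$, $X^*$ and $Y^*$ are continuously differentiable. Since $Y^*/X^*=\rho^2/g$, (A.8) gives

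$$\big|(\log(Y^*/X^*))'\big|=\big|(\log(Y/X))'\big|. \tag{A.9}$$

Now suppose that no $Y_k$ has a kink, and put $u_k=\log(Y_k/X_k)$. By induction, all the lotteries are continuously differentiable, with

$$X_kY_k=X_0Y_0,\qquad|u_k'|=|u_0'|.$$

If $\omega$ is a modulus of continuity for $u_0'$, then $2\omega$ is one for every $u_k'$, because $u_k'$ vanishes between any two points where it has opposite signs. Each $u_k$ vanishes somewhere, because $X_k$ and $Y_k$ both integrate to one. By the Arzelà–Ascoli theorem, the pairs $(X_k,Y_k)$ are relatively compact in $C^1$.

By Lemma 1(ii), the distribution functions of the $Y_k$ are monotone in $k$. So there is only one limit point, and $(X_k,Y_k)$ converges in $C^1$ to a pair of lotteries $(X_\infty,Y_\infty)$. Each ratio $Y_{k+1}/X_k$ is nonincreasing by (3.1). Hence $u_\infty=\log(Y_\infty/X_\infty)$ is nonincreasing, and for $s<t$,

$$|u_\infty(t)-u_\infty(s)|=\int_s^t|u_0'|\ \ge\ |u_0(t)-u_0(s)|. \tag{A.10}$$

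Since $u_0$ is not monotone, the inequality is strict on a nonempty open set of pairs $(s,t)$. Put $\nu=\sqrt{X_0Y_0}$. For both $k=0$ and $k=\infty$,

$$\iint\cosh\Big(\frac{u_k(t)-u_k(s)}2\Big)\nu(s)\nu(t)\,ds\,dt=\int X_k\int Y_k=1.$$

By (A.10) the left side is strictly larger for $k=\infty$, a contradiction. ∎

**Proof of Theorem 1:** Assume (iii). For $y\ge z$ and $s<t$,

$$m(y,t)m(z,s)-m(y,s)m(z,t)$$

$$=\frac12\iint\big[X^n(y)Y^n(z)-X^n(z)Y^n(y)\big]\big[X(t)Y(s)-X(s)Y(t)\big]F(dX)F(dY).$$

For comparable $X$ and $Y$ the two brackets have the same sign. This gives (ii), which implies (i).

Assume (i). Comparability is a closed relation, and a set of full measure is dense in the support. It is therefore enough to find a set of full measure whose members are pairwise comparable.

*Case (a).* Write $f(X)=F(\{X\})$. The map $Z\mapsto Z_\rho$ is a bijection. Letting $n\to\infty$ in (3.2) and using Lemma 2(ii), we obtain

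$$f(X^*)f(Y^*)\ge f(X)f(Y). \tag{A.11}$$

Suppose some two atoms are incomparable. Among atoms that are incomparable with another atom, choose $Y$ of largest mass. Among atoms incomparable with $Y$, finitely many have the largest mass. From these choose $X$ to minimize $K(Y\|X)$.

At least one of $Y\ge_{st}X$ and $X\ge_{st}Y$ fails. Reversing the order of the outcomes preserves both comparability and the increasing property. So we may assume that the first fails.

By (A.11), $X^*$ and $Y^*$ are atoms. By Lemma 1(iv), $X^*$ is incomparable with $X$, so $f(X^*)\le f(Y)$. Then (A.11) gives $f(Y^*)\ge f(X)$. But $Y^*$ is incomparable with $Y$ and $K(Y\|Y^*)<K(Y\|X)$. This contradicts the choice of $X$.

*Case (b).* By Lemma 2(i), $\mathcal S_1$ contains the support and consists of continuously differentiable lotteries. By Theorem 2 it is closed under exchange. By Lemma 3 it contains no incomparable pair.

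*Case (c).* Choose $\gamma$ as in Lemma 2(iii). The continuously differentiable members of $\mathcal S_\gamma$ have full measure. If two of them were incomparable, Theorem 2 and Lemma 3 would produce a member of $\mathcal S_\gamma$ with a kink. Lemma 2(iii) excludes this. ∎

**Proof of Theorem 3:** The proof that (iii) implies (ii) in Theorem 1 applies to every prior, and gives sufficiency. For necessity, assume that forecasts rise in the hazard rate order. The reversed order is handled by reversing the outcomes.

*Step 1: forecasts rise in the likelihood ratio order.* This step does not use continuity of the densities. If $\Omega$ is finite, spread the mass of its successive outcomes uniformly over successive equal subintervals of $[0,1]$. This preserves the hypothesis, since a ratio of affine functions is monotone. We may therefore take $\Omega=[0,1]$ in this step.

A set written as an argument of a density indicates integration over that set. The hypothesis says that, for every length of $z$ and almost every $(a,b,c,z)$ with $a<b$,

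$$\frac{m(b,c,z)}{m(b,[c,1],z)}\le\frac{m(a,c,z)}{m(a,[c,1],z)}. \tag{A.12}$$

Fix $a<b$, $c$, and an interval $J$ to the right of $c$. By Fubini's theorem, the statements below hold for almost every $(a,b,c)$ and almost every sample $z$. Define

$$W(z)=\frac{m(b,c,z)\,m(a,J,z)}{m(a,c,z)},\qquad\kappa(z)=\frac{m(a,[c,1],z)}{m(a,c,z)}.$$

By (A.12),

$$W(z)\le m(b,c,z)\,\kappa(z)\le m(b,z). \tag{A.13}$$

We claim that

$$W(z)\le\int_0^1W(z,t)\,dt. \tag{A.14}$$

Put $p_0(t)=m(a,c,z,t)$, $p_1(t)=m(b,c,z,t)$ and $p_2(t)=m(a,J,z,t)$. Let $P_i(t)=\int_t^1p_i$ and $h_i=p_i/P_i$. The hypothesis gives $h_1\le h_0$ and $h_2\le h_0$. For $U=P_1P_2/P_0$ it follows that

$$-U'=U\,(h_1+h_2-h_0)\le U\,\frac{h_1h_2}{h_0}=W(z,\cdot).$$

Since $U(0)=W(z)$, it remains to show that $U(t)\to0$ as $t\to1$.

The function $s\mapsto\kappa(z,s)$ is the reciprocal of the hazard rate at $c$ after the sample $(a,z,s)$. It is therefore nondecreasing outside a null set. Also $p_2(s)\le\kappa(z,s)p_0(s)$. Since $h_1\le h_0$, the normalized restriction of $p_1$ to $[t,1]$ stochastically dominates that of $p_0$. Using these facts and then (A.13),

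$$U(t)\le\frac{P_1(t)}{P_0(t)}\int_t^1\kappa(z,s)p_0(s)\,ds\le\int_t^1\kappa(z,s)p_1(s)\,ds\le\int_t^1m(b,z,s)\,ds\to0.$$

This proves (A.14).

Iterating (A.14) gives $W(\emptyset)\le E[W(y)/m(y)]$, where $y$ consists of $n$ observations generated under $F$. Let $E_n$ denote conditional expectation given $y$. The lottery $X$ is a function of the infinite sequence of observations. So martingale convergence gives, almost surely,

$$\frac{W(y)}{m(y)}=\frac{E_n[X(b)X(c)]\;E_n[X(a)X(J)]}{E_n[X(a)X(c)]}\longrightarrow X(b)X(J).$$

By (A.13), these variables are bounded by the uniformly integrable martingale $E_n[X(b)]$. Hence $W(\emptyset)\le m(b,J)$, that is,

$$m(b,c)\,m(a,J)\le m(a,c)\,m(b,J).$$

Integrate $c$ over an interval $I$ to the left of $J$. Every posterior satisfies the hypothesis of the theorem, so the same inequality holds after any sample. It follows that

$$\Phi(y)=\frac{Q(J\mid y)}{Q(I\mid y)+Q(J\mid y)}$$

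is nondecreasing in each coordinate, up to null sets.

*Step 2: the support is ordered.* Suppose $X$ and $Y$ in the support are incomparable. Label them so that $Y\ge_{st}X$ fails. The prior is increasing, so $Y,Y^*\in\mathcal S_1$ by Lemma 2(i) and Theorem 2. Since $Y\ge_{st}Y^*$, replacing one coordinate at a time gives

$$\int\Phi\,Y^n\ge\int\Phi\,(Y^*)^n\quad\text{for all }n. \tag{A.15}$$

For $P\in\mathcal S_1$, the chain rule for relative entropy gives

$$\sum_{k<n}\int P^k(y)\,K\big(P\,\|\,Q(\cdot\mid y)\big)\,dy=R_n(P;F)=o(n).$$

By Pinsker's inequality, the Cesàro means of $\int\Phi P^n$ therefore converge to $P(J)/(P(I)+P(J))$. So (A.15) implies $Y(J)Y^*(I)\ge Y(I)Y^*(J)$ whenever $I$ lies to the left of $J$. Thus $Y\ge_{lr}Y^*$, contradicting Lemma 1(iv). ∎

**Proof of Corollary 1:** By Theorem 1(a), $X_1\le_{lr}\dots\le_{lr}X_N$. Apply the result of BSS stated in Section 5. ∎

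**Proof of Corollary 2:** Let $T$ be the order statistic. Draw $X'$ from the conditional law of $X$ given $T$, independently of $X$ given $T$. By Theorem 1, $X$ and $X'$ are almost surely comparable.

Consider the absolute difference of their distribution functions, as a function of the quantile of $X$. It is concave, vanishes at $0$ and $1$, and has maximum $\|X-X'\|_{TV}$. With $u=X([0,T])$ and $u'=X'([0,T])$, this gives

$$\min(u,1-u)\,\|X-X'\|_{TV}\le|u-u'|.$$

Put $q=j/(n+1)$. Since $\|X-X'\|_{TV}\le1$,

$$\min(q,1-q)\,\|X-X'\|_{TV}\le2|u-q|+|u'-q|.$$

Both $u$ and $u'$ have the Beta$(j,n+1-j)$ distribution, with mean $q$ and variance $q(1-q)/(n+2)$. Take expectations, and use $E\|\hat X-X\|_{TV}\le E\|X'-X\|_{TV}$. ∎

## Appendix II: Examples

**Example A.1:** Let $\Omega=\{x_1<\dots<x_M\}$ with $M\ge3$, and let $F$ be Dirichlet with parameters $a_1,\dots,a_M>0$. After $n$ observations, the forecast probability of an outcome of at least $x_k$ is

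$$\frac{\sum_{j\ge k}a_j+\#\{i:y_i\ge x_k\}}{\sum_ja_j+n}.$$

So $F$ is increasing. Its support is all of $L_s$, so it is not of type 1. Theorem 1 therefore needs some restriction on the prior, and Theorem 3 fails if $\ge_{hr}$ is replaced by $\ge_{st}$.

**Example A.2:** Let $X_\theta\propto X_0\exp(\theta\cdot\varphi)$ on $[0,1]$, for $\theta\in\mathbb R^k$. Assume that $X_0\in L_s$ and $\varphi$ are continuously differentiable, and that $1,\varphi_1,\dots,\varphi_k$ are linearly independent.

The map $\theta\mapsto\int\varphi X_\theta$ is a homeomorphism onto the interior of the convex hull of $\varphi([0,1])$ (Barndorff-Nielsen (1978)). This interior contains $\int\varphi P$ for every $P\in L_s$. So if members of the family converge weakly to $P\in L_s$, their parameters converge and $P$ belongs to the family. Condition (b) thus holds for every prior on $\theta$.

If $k\ge2$, there is a $v\ne0$ with $v\cdot\varphi(0)=v\cdot\varphi(1)$. The function $v\cdot\varphi$ is not monotone, so $X_\theta$ and $X_{\theta+\varepsilon v}$ are incomparable for $\varepsilon\ne0$. Hence no prior on $\theta$ whose support has an interior point is increasing.

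**Example A.3:** Let $X=e^\xi/\int e^\xi$, where $\xi$ is a Gaussian random element of $C^2[0,1]$. This is a logistic Gaussian prior (Leonard (1978)). Since $\|\log X\|_2\le2\|\xi\|_2$, Fernique's theorem gives (c) with $r=2$ and $p=1$.

The support of $\xi$ is an affine space. If its dimension modulo constants is at least two, the argument of Example A.2 produces incomparable lotteries in the support of $F$. Such a prior is never increasing.
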